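# How Large Is the Minimum Mean-Variance Spanning Set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many assets are needed to reproduce an entire efficient frontier up to an excess variance $\varepsilon$, measured in units of the largest individual variance. The answer is bounded independently of the size of the market. With short sales, the worst case is asymptotically $2/\varepsilon$ when the tolerance is scaled by squared gross exposure. Without short sales it is $8/(9\varepsilon^2)$. For a given smooth long-only frontier, the worst case is $\varepsilon^{-3/2}$ times an explicit curvature integral. All three constants are sharp. The long-only results follow from a comparison lemma, which shows that single-index markets are asymptotically the hardest to span. We also determine the size of the exact long-only spanning set in a random single-index market of $d$ assets. It grows like $d^{3/5}$, although every efficient portfolio holds only $O(d^{2/5})$ assets.

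**Keywords:** Diversification, Mean-variance spanning, Short-sale constraints, Single-index model.

**JEL Codes:** C61, G11.

## 1. Introduction

Spanning tests ask whether a given list of assets attains the efficient frontier of a larger list, with short sales (Huberman and Kandel, 1987) or without them (De Roon, Nijman and Werker, 2001). Liao, Wang and Zhou (2025) treat the list itself as the unknown. They identify the *minimum spanning set* (MSS) as the union of the supports of $\Sigma^{-1}\mu$ and $\Sigma^{-1}1_d$, where $\mu$ and $\Sigma$ are the mean and covariance of the $d$ returns, and they show how to estimate it. One motivation is that a shorter list is cheaper to manage.

This leaves open how short the list can be. For generic $(\mu,\Sigma)$ the MSS contains every asset, so a general guarantee must allow some loss of efficiency. We therefore ask how many assets a manager must offer so that **every** mean-variance investor can obtain her expected return with at most $\varepsilon$ of extra variance. For one investor, the classical answer is about $1/\varepsilon$. For all investors at once, we obtain the following leading terms.

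| | Short sales allowed | Long-only |
|---|---|---|
| Tolerance $\varepsilon$, worst market | $2/\varepsilon$ | $8/(9\varepsilon^2)$ |
| Tolerance $\varepsilon$, worst market with a given smooth frontier | at most $2/\varepsilon$ | explicit constant $\times\,\varepsilon^{-3/2}$ |
| Exact spanning, random single-index market | $d$ | explicit constant $\times\, d^{3/5}$ |

A ban on short sales is known to make individual portfolios sparse (Brodie et al., 2009), and the last row shows that it also shrinks the exact spanning set. Once a tolerance is allowed, the comparison can reverse: the ban squares the order of the worst-case size.

The main difficulty is that assets chosen for one part of the frontier also help to diversify neighboring parts. A sharp upper bound must use this overlap under an arbitrary covariance matrix, and a lower bound must allow for every way of using it. For the upper bounds, we replace efficient portfolios by small funds whose tracking errors are exactly uncorrelated. For the lower bounds, we integrate a dual inequality along the frontier.

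Our work connects three literatures. The first concerns a single portfolio. The $1/n$ law of diversification (Evans and Archer, 1968) holds for arbitrary covariances by Maurey's lemma (Pisier, 1981); see Clarkson (2010) for algorithms and Tinarrage (2026) for dimension-dependent constants.

The second and closest literature approximates solution paths. Giesen, Jaggi and Laue (2012) maintain sparse approximate solutions along a path. Giesen et al. (2012) show that concavely parameterized problems need $\Theta(\varepsilon^{-1/2})$ distinct solutions. Multiplying such counts by Maurey's bound gives upper bounds of order $\varepsilon^{-2}$ or $\varepsilon^{-3/2}$, and we do not claim these upper orders as new. The lower bounds in that literature count solutions, however, and do not bound the number of assets when solutions can share assets and be mixed. Arvanitis, Scaillet and Topaloglou (2024) estimate sparse spanning sets for stochastic dominance in a given market.

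The third literature counts the holdings of the long-only minimum variance portfolio in a single-index model (Clarke, de Silva and Thorley, 2011; Kercheval and Sowunmi, 2026). The latter paper also reports unpublished rates due to Bernstein and Shkolnik. These results concern one end point of the frontier. To our knowledge, the matching lower bounds, the sharp constants and the $d^{3/5}$ law for the whole frontier are new.

Section 2 treats approximate spanning in arbitrary markets. Section 3 treats exact spanning in a random market, and Section 4 concludes. Assumptions and proofs are in the Appendix.

*Notation.* A *market* is a finite vector of returns with mean $\mu$ and a possibly singular covariance matrix $\Sigma$. Except in Theorem 4, we normalize $\max_i\Sigma_{ii}\le1$. A *portfolio* is a vector $w$ with $1_d^\top w=1$. It is *long-only* if it lies in the simplex $\Delta_d$. We write $|w|_1\equiv\sum_i|w_i|$, $\mathrm{Supp}(w)\equiv\{i:w_i\neq0\}$ and $t_+\equiv\max\{t,0\}$. The symbol $\preceq$ denotes the positive semidefinite order.

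## 2. Main Theory

Subsection 2.1 defines approximate spanning and states the comparison lemma. Subsection 2.2 gives the long-only results. Subsection 2.3 covers short sales and estimated moments.

### 2.1 A Comparison Lemma

**Definition 1.** A set $S$ of assets *$\varepsilon$-spans* the market if, for every portfolio $w$, some portfolio $\tilde w$ supported on $S$ satisfies
$$
\mu^\top\tilde w\ge\mu^\top w,\qquad \tilde w^\top\Sigma\tilde w\le w^\top\Sigma w+\varepsilon|w|_1^2. \tag{2.1}
$$
It *$\varepsilon$-spans long-only* if this holds with both $w$ and $\tilde w$ restricted to $\Delta_d$. The smallest sizes of such sets are denoted $N_\varepsilon$ and $N^+_\varepsilon$.

The factor $|w|_1^2$ equals one for long-only portfolios and makes the tolerance scale with leverage otherwise. The long-only frontier is
$$
V(m)\equiv\min\{w^\top\Sigma w:\ w\in\Delta_d,\ \mu^\top w\ge m\},\qquad m\le\max_i\mu_i .
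$$
Thus $S$ $\varepsilon$-spans long-only exactly when its own frontier is everywhere at most $V+\varepsilon$.

If $\Sigma$ is nonsingular, each point of the frontier is attained by a unique portfolio. Then $N_0$ is the size of the MSS, and $N_0^+$ counts the assets held by at least one efficient long-only portfolio.

Liao, Wang and Zhou obtain the MSS by deleting every asset that is redundant given all the others. This rule fails for $\varepsilon>0$. Among $d$ uncorrelated assets with unit variances and equal means, each deletion alone costs only $1/(d(d-1))$, yet the assets cannot all be deleted. We use the following lemma instead.

**Lemma 1.** *Let $w^1,\dots,w^J$ be long-only portfolios with volatilities $v_1,\dots,v_J$. Let $k_1,\dots,k_J>0$, and let $L\ge1$ be an integer. There are long-only portfolios $\tilde w^j$ with $\mu^\top\tilde w^j=\mu^\top w^j$ and $|\mathrm{Supp}(\tilde w^j)|\le k_j+3L+1$ that have the following property. For every $a\in\Delta_J$ supported within $L$ consecutive indices, the mixture $\tilde w=\sum_ja_j\tilde w^j$ satisfies*
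$$
\tilde w^\top\Sigma\tilde w\le\Big(\sum_ja_jv_j\Big)^2+\sum_j\frac{a_j^2(1-v_j^2)}{k_j}. \tag{2.2}
$$

We call the $\tilde w^j$ *funds*. The right side of (2.2) is the exact variance in a single-index market where fund $j$ holds equal amounts of $k_j$ assets with unit variance and factor loading $v_j$. Apart from the $3L+1$ extra assets per fund, every market is at least as easy to diversify as that one.

### 2.2 Construction and Size of the Long-Only Spanning Set

**Algorithm: A Long-Only $\varepsilon$-Spanning Set**

Step **1**. Set $L=\lceil\varepsilon^{-1/3}\rceil$, $\delta=3\varepsilon/(2L+4)$ and $\bar k=8/(3L\varepsilon)$. Let $s_0$ be the smallest variance of a long-only portfolio.

Step **2**. For $\lceil s_0/\delta\rceil\le j\le\lceil1/\delta\rceil+L-1$, let $w^j$ maximize the mean among long-only portfolios with variance at most $j\delta$.

Step **3**. Apply Lemma 1 with $k_j=\max\{1,\bar k(1-j\delta)\}$. Let $S$ be the union of the supports of the funds.

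Step **4**. Replace a long-only portfolio of variance $s$ by
$$
\tilde w=\sum_{l=0}^{L-1}\frac{2(L-l)}{L(L+1)}\,\tilde w^{\lceil s/\delta\rceil+l}. \tag{2.3}
$$

**Theorem 1.** *In every market, the algorithm returns a set that $\varepsilon$-spans long-only and has at most $8/(9\varepsilon^2)+O(\varepsilon^{-5/3})$ elements, with an absolute implied constant. Moreover,*
$$
\lim_{\varepsilon\to0}\ \varepsilon^2\sup_{\text{markets}}N_\varepsilon^+=\frac89 .
$$

Equivalently, the best $n$ assets reproduce the whole long-only frontier with excess variance at most $(2\sqrt2/3+o(1))n^{-1/2}$, and this cannot be improved.

The extremal markets in our proof have expected returns that are exponentially close to one another. For a frontier of fixed smooth shape, the exponent falls and curvature determines the constant. Assumption 1 in the Appendix describes families of markets, indexed by $\varepsilon$, whose volatility frontiers $V^{1/2}$ lie within $o(\varepsilon)$ of a smooth convex curve $v$ on $[0,1]$.

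**Theorem 2.** *Under Assumption 1,*
$$
\limsup_{\varepsilon\to0}\ \varepsilon^{3/2}N_\varepsilon^+\le\frac32\Big(\frac35\Big)^{3/2}\int_0^1\big(1-v(m)^2\big)\sqrt{v(m)v''(m)}\,dm. \tag{2.4}
$$
*For every curve $v$ allowed by Assumption 1, some family of single-index markets satisfies the assumption and has $\varepsilon^{3/2}N_\varepsilon^+$ converging to the right side.*

The integrand gives the density with which the construction places assets along the frontier. It is high where the frontier bends and where much risk remains to be diversified.

Mixing neighboring funds lowers tracking error but moves the investor away from her preferred point. This is a bias-variance tradeoff, and the weights that solve it are borrowed from nonparametric regression. They are triangular in (2.3), as in Sacks and Ylvisaker (1978), and parabolic in Theorem 2, as in Epanechnikov (1969).

### 2.3 Short Sales and Estimated Moments

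**Theorem 3.** *For every $\varepsilon\in(0,1)$,*
$$
\frac2\varepsilon-\frac2{\sqrt\varepsilon}\le\sup_{\text{markets}}N_\varepsilon\le\frac2\varepsilon+84 .
$$

Approximating the tangency and minimum variance portfolios does not prove this. Their gross exposures can be arbitrarily large, whereas (2.1) must also hold for every unlevered $w$. In particular, $2/\varepsilon+84$ assets come within $\varepsilon$ of the entire *long-only* frontier if those assets may be sold short without limit. The gap between Theorems 1 and 3 is thus due to the constraint on the replacing portfolio.

The algorithm can also be run on estimates. Suppose that $\hat\mu$ and a positive semidefinite $\hat\Sigma$, with $\hat\Sigma_{ii}\le1$, have entrywise errors at most $e_1$ and $e_2$. The mean and variance of every long-only portfolio then have errors at most $e_1$ and $e_2$, as in Fan, Zhang and Yu (2012). Hence (2.3) loses at most $2e_1$ in true mean and $\varepsilon+2e_2$ in true variance. This requires neither an invertible $\hat\Sigma$ nor a minimum signal condition.

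## 3. An Application to a Random Market

### 3.1 The Setting

We now set $\varepsilon=0$ and consider returns
$$
R_i=\mu_i+\beta_if+\omega e_i,\qquad i\le d,
$$
where $\omega>0$ and $f,e_1,e_2,\dots$ are uncorrelated with mean zero and unit variance. The characteristics $P_i=(\beta_i,\mu_i)$ are drawn independently from a density $\phi$ on a smooth convex set $K$ (Assumption 2). They are then held fixed, so $\Sigma=\beta\beta^\top+\omega^2I_d$.

Let $p_\alpha$ be the boundary point of $K$ with outer normal $n_\alpha=(-\cos\alpha,\sin\alpha)$. Write $\beta_\alpha$, $\phi_\alpha$ and $\kappa_\alpha$ for the first coordinate, the density and the curvature at that point. As $\alpha$ runs from $0$ to $\pi/2$, the point $p_\alpha$ moves from the lowest beta to the highest mean.

### 3.2 Results

**Theorem 4.** *Under Assumption 2, almost surely $N_0=d$ for all $d$, every efficient long-only portfolio holds $O(d^{2/5})$ assets uniformly along the frontier, and*
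$$
\lim_{d\to\infty}\frac{N_0^+}{d^{3/5}}=\Big(\frac{15\,\omega^2}{8\sqrt2}\Big)^{2/5}\int_0^{\pi/2}\frac{\phi_\alpha^{3/5}}{\kappa_\alpha^{4/5}}\Big(\frac{\cos\alpha}{\beta_\alpha}\Big)^{2/5}d\alpha. \tag{3.1}
$$

Each efficient portfolio holds the assets in a small cap of $K$, and the spanning set fills the union of these caps. That union is an analogue of the "wet part" of a convex body (Bárány and Larman, 1988).

Theorems 2 and 4 display the same power law. Where one investor needs on the order of $n$ assets, all investors together need on the order of $n^{3/2}$.

## 4. Conclusion

The exact MSS is generically the whole market, but every market has an approximate spanning set whose size depends only on the tolerance. We have found the sharp leading term of that size with and without short sales, and for each smooth, strictly curved long-only frontier. The results are asymptotic, and the lower bounds require large markets. We do not know how the answer moves from order $\varepsilon^{-2}$ to order $\varepsilon^{-1}$ as the replacing portfolios are given a growing budget for short positions.

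# Appendix

## A.1 Proofs of the Main Results

Lemma 1 and Theorems 1 and 3 need only the normalization $\Sigma_{ii}\le1$. Theorems 2 and 4 use the following conditions.

**Assumption 1.** (i) The function $v:[0,1]\to(0,1)$ is $C^2$, with $v'\ge0$ and $v''>0$. (ii) The market indexed by $\varepsilon$ has $\max_i\mu_i=1$ and $\sup_{m\le1}|V(m)-v(m_+)^2|=o(\varepsilon)$.

The market must vary with $\varepsilon$, because $N_\varepsilon^+\le d$. The interval $[0,1]$ is only a normalization, since both sides of (2.4) are unchanged by increasing affine transformations of the means.

**Assumption 2.** (i) The set $K\subset(0,\infty)\times\mathbb R$ is a compact convex body with $C^2$ boundary and positive curvature. (ii) The points $P_1,P_2,\dots$ are i.i.d. on $K$, with a density $\phi$ that is continuous and positive on $K$.

We regard $x_i\equiv R_i-\mu_i$ as vectors in $L^2$ and write $Xw\equiv\sum_iw_ix_i$, so that $\|Xw\|^2=w^\top\Sigma w$. Lemmas A1 and A2 are stated and proved in Section A.2.

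**Proof of Lemma 1.** Put $z_j=Xw^j$. For $j=1,\dots,J$ in turn, apply Lemma A1 to $w^j$ with $k=k_j$, and write $\xi_j=X\tilde w^j-z_j$. Impose the linear constraints
$$
\mu^\top\tilde w^j=\mu^\top w^j,\qquad \xi_j\perp z_l\ \ (0<|l-j|<L),\qquad \xi_j\perp\xi_l\ \ (j-L<l<j).
$$
There are at most $3L-2$ of them, so the support has at most $k_j+3L+1$ elements. Lemma A1 also gives $\xi_j\perp z_j$ and $\|\xi_j\|^2\le(1-v_j^2)/k_j$. For $a$ as in the statement,
$$
\|X\tilde w\|^2=\Big\|\sum_ja_jz_j\Big\|^2+\sum_ja_j^2\|\xi_j\|^2 .
$$
The triangle inequality now gives (2.2). *Q.E.D.*

**Proof of Theorem 1.** *Upper bound.* Let $w$ be long-only with variance $s\in[s_0,1]$, and let $a_j$ be the weight on fund $j$ in (2.3). Whenever $a_j>0$ we have $j\delta\ge s$, so $\mu^\top w^j\ge\mu^\top w$. Hence $\mu^\top\tilde w\ge\mu^\top w$.

By (2.2) and Jensen's inequality,
$$
\tilde w^\top\Sigma\tilde w\le\sum_j\Big(a_jv_j^2+\frac{a_j^2(1-v_j^2)}{k_j}\Big).
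$$
Each summand is affine and nondecreasing in $v_j^2$, because $k_j\ge1\ge a_j$. We may therefore replace $v_j^2$ by its upper bound $j\delta$, and then use $(1-j\delta)/k_j\le1/\bar k$. The triangular weights satisfy
$$
\sum_ja_j\,j=\lceil s/\delta\rceil+\frac{L-1}3,\qquad \sum_ja_j^2=\frac{2(2L+1)}{3L(L+1)}\le\frac4{3L}.
$$
It follows that
$$
\tilde w^\top\Sigma\tilde w\le s+\frac{\delta(L+2)}3+\frac4{3L\bar k}=s+\varepsilon .
$$
Since $\sum_{j\ge0}(1-j\delta)_+\le1+1/(2\delta)$,
$$
|S|\le\bar k\Big(1+\frac1{2\delta}\Big)+(3L+2)\Big(\frac1\delta+L+1\Big)=\frac{8(L+2)}{9L\varepsilon^2}+O\Big(\frac{L^2}\varepsilon\Big)=\frac8{9\varepsilon^2}+O(\varepsilon^{-5/3}).
$$

*Lower bound.* Fix $\tau\in(0,1/2)$ and put $\Lambda=\varepsilon^{-2}$. Apply Lemma A2 with $\eta=\varepsilon^2$, $\lambda=3\varepsilon/2$ and
$$
v(m)=-\Lambda^{-1}\log(-m),
$$
on the interval of negative $m$ where $\tau\le v(m)\le1-\tau$. This function is increasing and convex.

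Write $y=v(m)$, $t=v(m')$ and $u=t-y$. Then
$$
c(m,m')=\frac{2y}\Lambda\big(e^{-\Lambda u}-1+\Lambda u\big).
$$
Thus $c\ge2y(u-1/\Lambda)$ for all $u$, and $c\ge y\Lambda u^2$ for $u\le0$.

Fix $t$ and consider the values of $y$ with $c<\lambda$. Those with $u\le1/\Lambda$ form a set of length $O(\varepsilon^{3/2})$. The others satisfy $y=t-O(\varepsilon)$. Since $\int_0^\infty(\lambda-2tu)_+^2du=\lambda^3/(6t)$, we obtain, uniformly in $t\in[\tau,1-\tau]$,
$$
\int_\tau^{1-\tau}\frac{(\lambda-c)_+^2}{4(1-t^2)}\,y(1-y^2)\,dy\le(1+o(1))\frac t4\cdot\frac{\lambda^3}{6t}+O(\varepsilon^{7/2})=(1+o(1))\frac{9\varepsilon^3}{64}.
$$
Now integrate (A.3) against $y(1-y^2)\,dy$. This gives
$$
(1+o(1))\frac{9\varepsilon^3}{64}\,N_\varepsilon^+\ge\Big(\frac\varepsilon2-\varepsilon^2\Big)\int_\tau^{1-\tau}y(1-y^2)\,dy .
$$
The integral tends to $1/4$ as $\tau\to0$. Letting $\varepsilon\to0$ and then $\tau\to0$ yields the constant $8/9$. *Q.E.D.*

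**Proof of Theorem 2.** Put $\chi=vv''$, $b=1-v^2$ and $c_*=\frac32(\frac35)^{3/2}$. The functions $v$, $\chi$ and $b$ are uniformly continuous and bounded away from zero, so the error terms below are uniform along the frontier.

*Upper bound.* Fix $\gamma\in(0,1)$ and define
$$
h(m)=\Big(\frac{5\gamma\varepsilon}{3\chi(m)}\Big)^{1/2},\qquad \rho(m)=\frac{3b(m)}{2\chi(m)h(m)^3}=\frac{c_*\,b(m)\sqrt{\chi(m)}}{(\gamma\varepsilon)^{3/2}} .
$$
Let $J=\lceil\varepsilon^{-2/3}\rceil$ and $m_j=j/J$ for $0\le j\le J$. Let $w^j$ attain $V(m_j)$. Its volatility is $v(m_j)+o(\varepsilon)$.

Call $j$ an *end index* if $m_j$ is within $\max h$ of $0$ or $1$. Set $k_j=\rho(m_j)/J$, and add $1/(\gamma\varepsilon)$ to $k_j$ at end indices. Lemma 1 with $L=J+1$ gives funds that together use at most
$$
(1+o(1))\int_0^1\rho+O(\varepsilon^{-7/6})+O(\varepsilon^{-4/3})=(1+o(1))\int_0^1\rho \tag{A.1}
$$
assets.

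At an end index, fund $j$ alone has mean at least $m_j$ and variance at most $v(m_j)^2+\gamma\varepsilon+o(\varepsilon)$. At any other index $j$, use weights $a_l$ proportional to $(1-(m_l-m_j)^2/h^2)_+$, where $h=h(m_j)$. By symmetry, the mixture has mean at least $m_j$. Since $Jh\to\infty$, Riemann sums give
$$
\sum_la_l(m_l-m_j)^2=(1+o(1))\frac{h^2}5,\qquad\sum_la_l^2=(1+o(1))\frac3{5Jh}.
$$
By Taylor's theorem and (2.2), the variance of the mixture is at most
$$
v^2+\frac{\chi h^2}5+\frac{3b}{5h\rho}+o(\varepsilon)=v^2+\frac{\gamma\varepsilon}3+\frac{2\gamma\varepsilon}3+o(\varepsilon),
$$
with all functions evaluated at $m_j$.

The long-only frontier of the selected assets is convex and nondecreasing. Linear interpolation of $v^2$ on the grid has error $O(J^{-2})=o(\varepsilon)$. That frontier is therefore at most $V(m)+\gamma\varepsilon+o(\varepsilon)$ for all $m\le1$, so the set $\varepsilon$-spans long-only when $\varepsilon$ is small. Letting $\gamma\to1$ in (A.1) proves (2.4).

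*Lower bound.* Take the markets of Lemma A2 with $I=[0,1]$ and $\eta=\varepsilon^2$. They satisfy Assumption 1(ii). Put $\lambda=5\varepsilon/3$.

The function $c(m,m')$ is at least a positive constant times $(m-m')^2$. Wherever $c<\lambda$, it therefore equals $(1+o(1))\chi(m')(m-m')^2$. Since $\int(\lambda-\chi u^2)_+^2du=\frac{16}{15}\lambda^{5/2}\chi^{-1/2}$, we have, uniformly in $m'$,
$$
\int_0^1\frac{(\lambda-c(m,m'))_+^2}{4b(m')}\,b(m)\sqrt{\chi(m)}\,dm\le(1+o(1))\frac4{15}\lambda^{5/2}.
$$
Integrating (A.3) against $b\sqrt\chi\,dm$ gives
$$
N_\varepsilon^+\ge(1-o(1))\frac{2\varepsilon/3}{(4/15)\lambda^{5/2}}\int_0^1b\sqrt\chi=(1-o(1))\,c_*\varepsilon^{-3/2}\int_0^1b\sqrt\chi ,
$$
which matches (2.4). *Q.E.D.*

**Proof of Theorem 3.** *Upper bound.* Let $A$ be the matrix with rows $1_d^\top$ and $\mu^\top$, omitting the second row if all means are equal. It has full row rank $q\le2$.

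It suffices to treat a finite list of portfolios $w^1,\dots,w^J$, allowing an arbitrary extra variance $\eta>0$. Indeed, suppose every set of at most $2/\varepsilon+84$ assets failed. Each would fail on some portfolio by a positive margin, since the relevant minimum variance is attained whenever the mean is feasible. There are only finitely many sets, so some finite list and some $\eta$ would defeat them all.

Put $t_j=Aw^j$ and $F_j=\|Xw^j\|^2+\varepsilon|w^j|_1^2$. After adding the individual assets to the list, we may assume that the $t_j$ span $\mathbb R^q$.

A *design* is a finite family $(u_l,b_l,k_l)$, with $u_l\in\mathbb R^d\setminus\{0\}$, $b_l\in\mathbb R^q$ and $k_l>0$, such that $\sum_lk_l\le2/\varepsilon$ and $W\equiv\sum_lu_lb_l^\top$ satisfies $AW=I_q$. Its *form* is
$$
Q\equiv W^\top\Sigma W+\sum_l\frac{|u_l|_1^2}{k_l}\,b_lb_l^\top .
$$

*Step 1: A design with $n$ terms yields a matrix $\tilde W$ with at most $2/\varepsilon+7n$ nonzero rows, such that $A\tilde W=I_q$ and $\tilde W^\top\Sigma\tilde W\preceq Q$.*

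Replace the $u_l$ one at a time. Apply Lemma A1 to the vectors $\mathrm{sign}(u_{l,i})x_i$ with weights $|u_{l,i}|/|u_l|_1$ and $k=k_l$. Restore the signs and the scale to obtain $\tilde u_l$. Impose at most four constraints: $A\tilde u_l=Au_l$, and $X(\tilde u_l-u_l)$ is orthogonal to the $q$ columns of the current $XW$. Then $\tilde u_l$ has at most $k_l+7$ nonzero entries, and $W^\top\Sigma W$ increases by exactly
$$
\|X(\tilde u_l-u_l)\|^2\,b_lb_l^\top\preceq\frac{|u_l|_1^2}{k_l}\,b_lb_l^\top .
$$

*Step 2: For every strictly positive $\nu\in\mathbb R^J$, some design with at most three terms satisfies $\sum_j\nu_jt_j^\top Qt_j\le\sum_j\nu_jF_j$.*

Let $C=\sum_j\nu_jt_jt_j^\top$, which is positive definite. The left side equals $\mathrm{tr}(CQ)$. Minimizing the right side over all $\nu\ge0$ with the same $C$ is a linear program with at most three equality constraints. We may therefore replace $\nu$ by a vector with at most three positive entries. For those entries, set
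$$
u_j=w^j,\qquad b_j=\nu_jC^{-1}t_j,\qquad k_j=\nu_jt_j^\top C^{-1}t_j/\varepsilon .
$$
This is allocation by regression leverage, an idea from optimal design (Kiefer and Wolfowitz, 1960). We have $AW=I_q$ and $\sum_jk_j=q/\varepsilon$.

The normal equations $\sum_j\nu_j(w^j-Wt_j)t_j^\top=0$ hold. By Pythagoras' theorem,
$$
\mathrm{tr}(CW^\top\Sigma W)=\sum_j\nu_j\|XWt_j\|^2\le\sum_j\nu_j\|Xw^j\|^2 .
$$
Also $b_j^\top Cb_j/k_j=\varepsilon\nu_j$. Adding the two parts of $\mathrm{tr}(CQ)$ proves the claim.

*Step 3: Combining designs.* Let $\mathcal Q$ be the convex hull of the forms of designs with at most three terms. We claim that some $\bar Q\in\mathcal Q$ has $t_j^\top\bar Qt_j\le F_j+\eta$ for all $j$. Otherwise, separation gives $\nu\in\Delta_J$ with
$$
\sum_j\nu_j(t_j^\top Qt_j-F_j)\ge\eta\quad\text{for all }Q\in\mathcal Q .
$$
The $j$th bracket is at least $-F_j$. The sum therefore stays above $\eta/2$ when a sufficiently small positive constant is added to every $\nu_j$. This contradicts Step 2.

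By Carathéodory's theorem, $\bar Q$ combines the forms of at most four designs, with weights $\lambda_s>0$. Pool their terms, replacing each term $(u,b,k)$ of design $s$ by $(u,\lambda_sb,\lambda_sk)$. The result is a design with at most twelve terms, and by convexity its form is $\preceq\bar Q$. By Step 1, the portfolios $\tilde Wt_j$ use at most $2/\varepsilon+84$ assets in total. They have the same means as the $w^j$ and variances at most $F_j+\eta$.

*Lower bound.* Take $D$ assets with returns $e_i$ and $D$ further assets with returns $1+\beta f+(1-\beta^2)^{1/2}e_i$. Here $\beta^2=\sqrt\varepsilon$, and all shocks are uncorrelated with mean zero and unit variance. Let an $\varepsilon$-spanning set contain $n_0$ and $n_1$ assets from the two groups, and put $\varepsilon'=\varepsilon+1/D$.

The equally weighted second group has mean one and variance at most $\beta^2+1/D$. Any replacement puts total weight at least one on that group, so its variance is at least $\beta^2+(1-\beta^2)/n_1$. Hence $n_1\ge(1-\beta^2)/\varepsilon'$.

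The equally weighted first group has variance $1/D$, while every portfolio on the set has variance at least $1/(n_0+\beta^{-2})$. Hence $n_0\ge1/\varepsilon'-\beta^{-2}$. Add the two bounds and let $D\to\infty$. *Q.E.D.*

**Proof of Theorem 4.** The $i$th entry of $\Sigma^{-1}1_d$ is a positive multiple of $\omega^2+\sum_j\beta_j^2-\beta_i\sum_j\beta_j$. This is a nonzero polynomial in the betas, so it vanishes with probability zero. Thus $N_0=d$.

*Step 1: Efficient portfolios correspond to caps.* By the Kuhn–Tucker conditions, a long-only portfolio $w$ is efficient if and only if
$$
\omega^2w_i=(\lambda+\theta\mu_i-B\beta_i)_+\quad\text{for all }i,\qquad B\equiv\beta^\top w>0,
$$
for some $\lambda\in\mathbb R$ and $\theta\ge0$. Define $\alpha\in[0,\pi/2)$ by $\tan\alpha=\theta/B$, and let $D_\alpha(P)\equiv n_\alpha^\top(p_\alpha-P)$ be the depth of $P$ in direction $n_\alpha$. The condition becomes $\omega^2w_i=(B/\cos\alpha)(h-D_\alpha(P_i))_+$ for some $h$. Multiplying by $\beta_i$ and summing gives
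$$
\sum_{i\le d}\beta_i\,(h-D_\alpha(P_i))_+=\omega^2\cos\alpha. \tag{A.2}
$$
Conversely, (A.2) has a unique root $h_d(\alpha)$ for each $\alpha\in[0,\pi/2)$. The portfolio proportional to $(h_d(\alpha)-D_\alpha(P_i))_+$ satisfies the conditions with $\theta=B\tan\alpha$. Hence $N_0^+$ counts the points $P_i$ in the union of the caps $\{D_\alpha<h_d(\alpha)\}$.

*Step 2: The depth of the caps.* Put $r=d^{-2/5}$, and let $G_d(\alpha,y)$ be the left side of (A.2) at $h=ry$. As $s\to0$, the chord of $K$ at depth $s$ has length $(2+o(1))(2s/\kappa_\alpha)^{1/2}$, uniformly in $\alpha$. Integrating over $s$ gives
$$
\mathrm E\,G_d(\alpha,y)\to\frac{8\sqrt2}{15}\,\beta_\alpha\phi_\alpha\kappa_\alpha^{-1/2}y^{5/2},
$$
uniformly in $\alpha$ and in bounded $y\ge0$.

The summands of $G_d$ are nonnegative and $O(r)$, so $\mathrm{Var}(G_d)=O(r)$. By Bernstein's inequality, a deviation of any fixed size has probability at most $2e^{-c/r}$ for some $c>0$. Moreover, $G_d$ is Lipschitz in $(\alpha,y)$ with constant $O(d)$. A net of mesh $d^{-2}$ and the Borel–Cantelli lemma show that $G_d$ converges uniformly to the same limit, almost surely. By monotonicity in $y$,
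$$
\frac{h_d(\alpha)}r\to y(\alpha)\equiv\Big(\frac{15\,\omega^2\kappa_\alpha^{1/2}\cos\alpha}{8\sqrt2\,\beta_\alpha\phi_\alpha}\Big)^{2/5}\quad\text{uniformly on }[0,\pi/2).
$$

*Step 3: Counting.* Write a point of $K$ near the boundary as $P=p_\gamma-sn_\gamma$, where $s$ is its distance to the boundary. Then $s=D_\gamma(P)\le D_\alpha(P)$ for every $\alpha$, and the area element is $(\kappa_\gamma^{-1}-s)\,d\gamma\,ds$.

If $\gamma\in[0,\pi/2)$ and $s<h_d(\gamma)$, then $P$ lies in the cap with angle $\gamma$. Conversely, if $P$ lies in the cap with angle $\alpha$, then $s<h_d(\alpha)$. In that case $|\gamma-\alpha|=O(r^{1/2})$ as well, because the cap has diameter $O(r^{1/2})$.

Extend $y(\cdot)$ continuously by constants outside $[0,\pi/2]$, and fix a small $t>0$. For all large $d$, the union of the caps lies between the deterministic sets
$$
\{0\le\gamma<\pi/2,\ s<r(y(\gamma)-t)\}\quad\text{and}\quad\{-t\le\gamma\le\pi/2+t,\ s<r(y(\gamma)+t)\}.
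$$
The number of points in either set is binomial with mean
$$
d^{3/5}\Big(\int_0^{\pi/2}\frac{\phi_\gamma\,y(\gamma)}{\kappa_\gamma}\,d\gamma+O(t)+o(1)\Big).
$$
Bernstein's inequality and the Borel–Cantelli lemma, followed by $t\to0$, give (3.1).

Finally, there are $O(r^{-1/2})$ deterministic regions, each of angular width $O(r^{1/2})$ and depth $O(r)$, such that every cap lies in one of them. By the same two tools, almost surely they all contain $O(dr^{3/2})=O(d^{2/5})$ points. *Q.E.D.*

## A.2 Auxiliary Lemmas

The first lemma is a form of Maurey's lemma that preserves linear equations. Preserving equations during sparsification goes back to Carathéodory; see Bansal (2019) for a rounding version and Friedland (2026) for a spectral one. The deletion rule in the proof is that of backward stepwise regression, also used by Hassibi and Stork (1993).

**Lemma A1.** *Let $y_1,\dots,y_d$ lie in the unit ball of a Hilbert space, and write $Ya=\sum_ia_iy_i$. Let $w\in\Delta_d$, $z=Yw$ and $k>0$, and let $B$ be an $r\times d$ matrix. There is $\tilde w\in\Delta_d$, supported on at most $k+r+3$ elements of $\mathrm{Supp}(w)$, such that $B\tilde w=Bw$ and $\xi=Y\tilde w-z$ satisfies*
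$$
\xi\perp z,\qquad\|\xi\|^2\le\frac{1-\|z\|^2}k .
$$

**Proof.** Start from $a=w$, and repeat the following step while the support size $p$ of $a$ is at least $\lceil k\rceil+r+3$.

Put $y=Ya$ and $g=1-\|y\|^2$, so that $\sum_ia_i\|y_i-y\|^2\le g$. Let $U$ be the space of vectors $u$ supported on $\mathrm{Supp}(a)$ with
$$
1_d^\top u=0,\qquad Bu=0,\qquad Yu\perp z,\qquad Yu\perp y .
$$
Its dimension $q$ is at least $p-r-3\ge1$. If $Yu=0$ for some nonzero $u\in U$, move $a$ along $u$ until a coordinate vanishes. This leaves $g$ unchanged.

Otherwise, choose a basis $u^1,\dots,u^q$ of $U$ whose images $Yu^l$ are orthonormal, and put $c_i=(\sum_l(u_i^l)^2)^{1/2}$. Since each $u^l$ sums to zero,
$$
q=\sum_l\|Yu^l\|^2=\sum_i\Big\langle\sum_lu_i^l\,Yu^l,\ y_i-y\Big\rangle\le\sum_ic_i\|y_i-y\|\le\sqrt g\,\max_{i\in\mathrm{Supp}(a)}\frac{c_i}{a_i}.
$$
For a maximizing index $i$, let $u=-a_ic_i^{-2}\sum_lu_i^lu^l$. Then $u\in U$, $u_i=-a_i$ and $\|Yu\|^2=a_i^2/c_i^2\le g/q^2$. Replace $a$ by $a+tu$, where $t\in(0,1]$ is the first time a positive coordinate vanishes. Because $Yu\perp y$, the new value of $g$ is at least $g\,(1-(p-r-3)^{-2})$.

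The process ends with support size at most $\lceil k\rceil+r+2\le k+r+3$. The values of $p-r-3$ at successive steps are distinct integers, each at least $\lceil k\rceil$. Therefore the final $g$ satisfies
$$
g\ge(1-\|z\|^2)\prod_{j\ge\lceil k\rceil}(1-j^{-2})=(1-\|z\|^2)\Big(1-\frac1{\lceil k\rceil}\Big).
$$
Every move preserves $Ba$ and changes $Ya$ orthogonally to $z$. Hence $\xi\perp z$ and $\|\xi\|^2=1-\|z\|^2-g\le(1-\|z\|^2)/k$. *Q.E.D.*

**Lemma A2.** *Let $I$ be a compact interval, and let $v:I\to(0,1)$ be nondecreasing, convex and $C^1$. Define*
$$
c(m,m')\equiv2v(m)\big[v(m')-v(m)-v'(m)(m'-m)\big]\ge0 .
$$
*For every $\eta>0$, there is a single-index market with unit variances, means in $I$ and largest mean $\max I$, such that $v^2\le V\le v^2+\eta$ on $I$. In this market, every set $S$ that $\varepsilon$-spans long-only satisfies, for all $m\in I$ and $\lambda>0$,*
$$
\sum_{i\in S}\frac{(\lambda-c(m,\mu_i))_+^2}{4(1-v(\mu_i)^2)}\ge\lambda-\varepsilon-\eta. \tag{A.3}
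$$

**Proof.** Choose a finite grid in $I$ that contains both end points, such that $v^2$ changes by at most $\eta/2$ between neighbors. At each grid point, place $\lceil2/\eta\rceil$ assets with that mean. Their returns are
$$
R_i=\mu_i+v(\mu_i)f+b_i^{1/2}e_i,\qquad b_i\equiv1-v(\mu_i)^2,
$$
where the shocks are uncorrelated with mean zero and unit variance.

Fix $m\in I$. Equal weights on the assets at the first grid point not below $m$ give mean at least $m$ and variance at most $v(m)^2+\eta$.

Conversely, let $a$ be long-only with mean at least $m$. Using $t^2\ge v(m)^2+2v(m)(t-v(m))$ and $v'(m)\sum_ia_i(\mu_i-m)\ge0$, we find
$$
a^\top\Sigma a=\Big(\sum_ia_iv(\mu_i)\Big)^2+\sum_ia_i^2b_i\ge v(m)^2+\sum_i\big(a_ic(m,\mu_i)+a_i^2b_i\big).
$$
This proves the bounds on $V$.

If $S$ $\varepsilon$-spans long-only, some such $a$ is supported on $S$ and has variance at most $v(m)^2+\eta+\varepsilon$. Since $\sum_ia_i=1$ and $a\ge0$,
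$$
\varepsilon+\eta\ge\lambda+\sum_{i\in S}\big(a_i^2b_i-a_i(\lambda-c(m,\mu_i))\big)\ge\lambda-\sum_{i\in S}\frac{(\lambda-c(m,\mu_i))_+^2}{4b_i},
$$
which is (A.3). *Q.E.D.*
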